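\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\reg}{\operatorname{reg}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Npos}{\mathbb{N}_{+}}
\newcommand{\One}{\mathsf{One}}
\newcommand{\Fail}{\mathsf{Fail}}
\newcommand{\Act}{\mathsf{Act}}
\newcommand{\Eq}{\mathsf{Eq}}
\newcommand{\px}{\mathsf{x}}
\newcommand{\py}{\mathsf{y}}
\newcommand{\pz}{\mathsf{z}}

\title{Limit Games, Compositionally:\\ A Dichotomy for Single-Source Wirings}
\author{Claude}
\date{Autonomous unpublished manuscript}

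\begin{document}
\maketitle

\begin{abstract}
We ask when a composite of open games on $[0,1]$ is the limit of the same composite on finer and finer grids. We consider finite string diagrams of expected utility maximisers in which finite wires are unrestricted, continuous wires pass between players only by copying, and each player receives her continuous wires from a single other player. For these wirings we give a complete answer. If the hypergraph recording who hears which wires is $\beta$-acyclic, then the payoffs of approximate Nash equilibria converge for all continuous payoff functions, at a rate computable from the diagram and a modulus of continuity. Every other such wiring carries a game with an equilibrium that no discretisation approximates. Over such a wiring, moreover, no algorithm approximates the payoffs of approximate equilibria, either for the continuous games or for the union of their discretisations. The smallest counterexample has four players, one round of messages and a finite payoff table. Consequently, no topological enrichment of open games makes grid decisions converge to continuous ones and also makes equilibria of limit games limits of approximate equilibria.
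\end{abstract}

\section{Introduction}

Compositional Game Theory builds large games out of \emph{open games} by sequential and parallel composition~\cite{GHWZ}. Atkey, Gavranovi\'c, Ghani, Kupke, Ledent and Nordvall Forsberg~\cite{CGTC} showed that the categories of open games can themselves be assembled from parts, so that the base category and the monoid of truth values may be exchanged freely. They close by proposing an enriched theory, in order to study topological games and \emph{limit games}. The attraction is clear. A player choosing from $[0,1]$ ought to be the limit of players choosing from finite grids. If composition is continuous, a game built from such players is then a limit of finite games, and can be analysed with finite tools.

There are reasons for optimism. For simultaneous moves and continuous payoffs, the convergence of approximate equilibria follows from uniform continuity. For sequential moves one can defeat a particular grid by doing arithmetic on the wires: a player who sees $x+\sqrt2\,y$ learns both $x$ and $y$ if they are rational. But suppose that continuous values are only ever copied from one player to others, and even that they have no effect on payoffs. Then they are mere messages, and one expects that a large enough finite vocabulary is almost as good as an infinite one.

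We show that this expectation is false, and we determine exactly when it is true for \emph{single-source} wirings, those in which each player gets all her continuous wires from one player. The answer depends only on the hypergraph whose vertices are the continuous wires and whose edges are the sets of wires heard by each player. Our main result, Theorem~\ref{thm:main}, says that for a single-source wiring the following are equivalent: (i) the hypergraph is $\beta$-acyclic; (ii) every game over the wiring is the limit of its discretisations; (iii) the continuous games can be solved approximately by an algorithm; and (iv) the same is true when messages range over finite sets of unbounded size. Limits and solutions here refer to the payoffs of approximate Nash equilibria. Condition (i) is local, since it can be checked one sender at a time.

The first cyclic case is a triangle. One player sends three messages, and each of three listeners hears two of them. There is a finite payoff table, with entries in $[-2,2]$, for which this game has an equilibrium paying everybody $0$ when messages lie in $[0,1]$. With finitely many messages, however many, it has no $\frac1{3000}$-equilibrium whose payoffs are all within $\frac1{3000}$ of $0$.

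The two halves of the proof use different tools. In the acyclic case we remove continuous wires one by one. We replace their contents by secret shares of finite instructions, together with a rule for repairing dishonest shares. In the cyclic case we let the listeners describe a graph, and reward the sender for exposing an inconsistency in the description. Side bets force the graph to be approximately $3$-regular, and such a graph contains arbitrarily long walks without backtracking. Along these walks the description must simulate a unary conjunctive grammar, and errors do not accumulate.

The closest work on limits is in economics. Fudenberg and Levine~\cite{FL} relate equilibria of a game to $\eps$-equilibria of its approximations, provided that these approximate the strategy spaces in a suitable metric. Harris, Reny and Robson~\cite{HRR}, Manelli~\cite{Manelli} and Myerson and Reny~\cite{MR} study limits of finite equilibria which are not equilibria of the limit game; see~\cite{GMP} for recent existence results. Our failure goes in the opposite direction, and it survives the passage to $\eps$-equilibria. Ghani~\cite{Ghani} studies approximate equilibria of open games and their behaviour under composition. Cheap talk to several audiences goes back to Farrell and Gibbons~\cite{FG}. Overlapping channels appear in Babichenko, Talgam-Cohen, Xu and Zabarnyi~\cite{BTXZ}, for a sender who can commit to her strategy. We borrow from them the use of secret sharing across channels, which they also credit to Galperti and Perego. Our sender cannot commit, so all the messages she \emph{could} send matter, and this is what makes cycles harmful.

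Several other ingredients have ancestors. The notion of $\beta$-acyclicity comes from database theory~\cite{Fagin}, and our elimination order is the one used for satisfiability in~\cite{OPS}. Non-amenable actions were used by Simon and Tomkowicz~\cite{ST} to build an infinite Bayesian game without approximate equilibria. There the action is part of the game, whereas our examples have no chance moves and the players must supply it. Our undecidability theorem has the form of Trakhtenbrot's inseparability theorem~\cite{Trakh}, and it rests on a theorem of Je\.z and Okhotin~\cite{JO}.

\section{Open games and wirings}

\subsection{Open games with regret}

The construction of~\cite[\S5]{CGTC} turns a symmetric monoidal category and a commutative monoid into a symmetric monoidal category of open games. We apply it to the category of standard Borel spaces and Markov kernels, and to the monoid $([0,\infty],\max,0)$. The result is a quantitative form of Bayesian open games~\cite{BHZ}, in which the equilibrium function returns a number, the \emph{regret}.

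Payoffs lie in $\mathbb U=[-2,2]$. The \emph{decision} $(X,1)\to(Y,\mathbb U)$ has as strategies all kernels from $X$ to $Y$. The regret of a strategy in a context is the supremum of the expected payoffs of all strategies, minus its own expected payoff. Now consider a diagram made of $n$ decisions and of lenses without strategic content. Fix a context, and write $U_i(\sigma)$ for the expected payoff of player $i$ under a strategy profile $\sigma$. Composition evaluates each decision in the context formed by the rest of the diagram, so
\begin{equation}\label{eq:regret}
\reg(\sigma)=\max_{i}\Big(\sup_{\tau}U_i(\tau,\sigma_{-i})-U_i(\sigma)\Big).
\end{equation}
Thus $\reg(\sigma)\le\eps$ says that $\sigma$ is an $\eps$-Nash equilibrium. This formula is all that our proofs need from the categorical construction.

\subsection{Wirings and discretisations}

\begin{definition}[Wiring]
A \emph{wiring} consists of players $1,\dots,n$, a finite set $V$ of \emph{wires}, an \emph{owner} for each wire, and for each player $r$ a set $S_r\subseteq V$ of wires that she \emph{hears}, all owned by players before $r$. It is \emph{single-source} if, for each $r$, the wires in $S_r$ have the same owner.
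\end{definition}

\begin{definition}[Game over a wiring]
A \emph{diagram} over a wiring consists of a finite set $\Theta$ of states and, for each player $i$, finite sets $X_i$ and $Y_i$ and a function $o_i:\Theta\times Y_1\times\dots\times Y_{i-1}\to X_i$. All these sets are non-empty. Put $Y=\prod_iY_i$. A \emph{context} is a prior on $\Theta$ and a continuous function $u:\Theta\times Y\times[0,1]^V\to\mathbb U^n$. A \emph{game} $\Gamma$ is a diagram with a context. It is a \emph{talk game} if $u$ does not depend on the wires and all its data are rational.

For a non-empty Borel set $W\subseteq[0,1]$, the game $\Gamma[W]$ is played as follows. The state is drawn, and the players move in order. Player $i$ sees the value of $o_i$ and the values of the wires in $S_i$. Using a Markov kernel, she chooses an action in $Y_i$ and a value in $W$ for each wire that she owns.
\end{definition}

For each $W$, a diagram thus denotes an open game $(\Theta,1)\to(\Theta\times Y\times W^V,\mathbb U^n)$ built from decisions, copy maps and functions between finite sets. Note that the wiring places no restriction on the flow of finite information. We write $\Gamma$ for $\Gamma[[0,1]]$, and $\Gamma_N$ for $\Gamma[W_N]$, where $W_N=\{0,\frac1N,\dots,1\}$. To compare these games we record the payoff vectors of their $\eps$-equilibria for all $\eps$ at once:
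\[
\cE(\Gamma[W])=\{(U(\sigma),\eps)\mid \sigma\text{ is a profile of }\Gamma[W],\ \reg(\sigma)\le\eps\le4\}\subseteq\mathbb R^{n+1}.
\]
Distances between such sets are Hausdorff distances for the maximum norm.

\begin{definition}[$\beta$-cycle]
A \emph{$\beta$-cycle} of length $k\ge3$ in a family $(S_r)$ of subsets of $V$ consists of distinct $v_1,\dots,v_k\in V$ and indices $r_1,\dots,r_k$ such that
\[
S_{r_i}\cap\{v_1,\dots,v_k\}=\{v_i,v_{i+1}\}\qquad\text{for all }i\in\mathbb Z/k .
\]
A family, or a wiring, is \emph{$\beta$-acyclic} if it has no $\beta$-cycle.
\end{definition}

\begin{example}
In a single-source wiring all the wires of a $\beta$-cycle have the same owner. An owner creates no cycle if she has at most two wires, or at most two listeners, or if each of her wires is heard either by one listener or by all of them. The smallest cyclic wiring is the \emph{triangle}, where player $1$ owns three wires and players $2,3,4$ hear the three pairs. Adding a listener who hears everything does not remove a cycle.
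\end{example}

In proofs we allow each wire $v$ its own standard Borel message space $M_v$, and write $M_S=\prod_{v\in S}M_v$. Each $M_v$ then comes with a Borel map onto a fixed finite set of \emph{cells}, and we only use contexts whose payoffs depend on the wires through their cells. For talk games one cell is enough.

\begin{lemma}\label{lem:retract}
Suppose that for each wire there are cell-preserving Borel maps $\iota:M_v\to M'_v$ and $\rho:M'_v\to M_v$ with $\rho\iota=\mathrm{id}$. Then every profile with message spaces $M_v$ yields one with message spaces $M'_v$ which, in every such context, has the same payoffs and no greater regret.
\end{lemma}
\begin{proof}
Each player applies $\rho$ to what she hears and $\iota$ to what she sends. A unilateral deviator only hears messages in the image of $\iota$. So she obtains the same payoff in the original game by applying $\iota$ to her inputs and $\rho$ to her outputs.
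\end{proof}

In particular, $\cE(\Gamma_1)\subseteq\cE(\Gamma_2)\subseteq\dots\subseteq\cE(\Gamma)$ for every talk game $\Gamma$.

\section{Acyclic wirings}

A finite code can replace a sender's continuous messages if it does three things. It must produce the same reactions, tell no listener anything new, and give the sender no new options. We first build such codes, and then compose them.

We use two standard facts. Every $\beta$-acyclic family on a non-empty finite set has a \emph{nest point}, i.e.\ an element such that the sets containing it are linearly ordered by inclusion~\cite{BK,BB}. By Lusin's separation theorem, an analytic set contained in a coanalytic set is contained in a Borel subset of the latter~\cite[14.7]{Kechris}.

\begin{lemma}[Encoding]\label{lem:encoding}
Let $(S_r)$ be a finite $\beta$-acyclic family of subsets of a finite set $V$. Let $f_r:[0,1]^{S_r}\to F_r$ be Borel maps into finite sets, and put $f(m)=(f_r(m_{S_r}))_r$. Then there are finite sets $M_v$, maps $f'_r:M_{S_r}\to F_r$ and a kernel $\kappa$ from $[0,1]^V$ to $M_V$ such that, with $f'(m')=(f'_r(m'_{S_r}))_r$:
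\begin{enumerate}[(a)]
\item $f'(m')=f(m)$ for every $m'$ in the support of $\kappa(m)$;
\item for each $r$, the law of $m'_{S_r}$ under $\kappa(m)$ depends only on $m_{S_r}$;
\item every value of $f'$ on $M_V$ is a value of $f$.
\end{enumerate}
The sizes of the $M_v$ are bounded by a computable function of $|V|$ and the sizes of the $F_r$.
\end{lemma}
\begin{proof}
We use induction on $|V|$, the empty case being trivial. Let $v$ be a nest point, and number the family so that the sets containing $v$ are $S_1\subseteq\dots\subseteq S_t$. If $t=0$, let $M_v$ be a singleton and delete $v$. Otherwise put $T_j=S_j\setminus\{v\}$ for $j\le t$.

\emph{Eliminating $v$.} For $1\le j\le t$ and $a\in F_1\times\dots\times F_j$, let $R_a\subseteq[0,1]^{T_j}$ be the set of points at which some value of $v$ makes $(f_1,\dots,f_j)$ equal to $a$. This set is analytic. We define sets $C_a$ and Borel sets $B_a$ with $R_a\subseteq B_a\subseteq C_a$ by downward induction on $j$.
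\begin{itemize}
\item If $j=t$, a point lies in $C_a$ when, for each of its extensions $m$ to $V\setminus\{v\}$, the tuple $(a,(f_r(m_{S_r}))_{r>t})$ is a value of $f$.
\item If $j<t$, a point lies in $C_a$ when each of its extensions to $T_{j+1}$ lies in $B_{(a,b)}$ for some $b\in F_{j+1}$.
\end{itemize}
In both cases $C_a$ is coanalytic. It contains $R_a$, because a value of $v$ that witnesses membership of $R_a$ can be combined with any extension. So separation provides $B_a$.

Define a finite-valued Borel map $g_j$ on $[0,1]^{T_j}$ by $g_j(m)=\{a\in F_1\times\dots\times F_j\mid m\in B_a\}$. Every value of the tuple $(g_1,\dots,g_t,(f_r)_{r>t})$ on $[0,1]^{V\setminus\{v\}}$ has the following property:
\begin{quote}
$(*)$ the first component is non-empty; for $j<t$, each member of the $j$th component extends to a member of the next; and each member of the $t$th component, followed by the remaining components, is a value of $f$.
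\end{quote}
The family $(T_1,\dots,T_t,(S_r)_{r>t})$ is $\beta$-acyclic, so by induction this tuple has an encoding, with decoders $g'_1,\dots,g'_t$ and $(f'_r)_{r>t}$. By (c), the decoded tuple satisfies $(*)$ whatever finite messages are sent.

\emph{Restoring $v$.} Give each $F_j$ the structure of a cyclic group. Given $m$, first run the inductive encoding. Then, independently for each $j\le t$, draw \emph{shares} $(h_{j,w})_{w\in S_j}$ in $F_j$ uniformly, subject to $\sum_wh_{j,w}=f_j(m_{S_j})$. Append $h_{j,w}$ to the message on $w$. The message on $v$ consists of shares alone. This defines the sets $M_w$ and the kernel $\kappa$.

For $r>t$ keep the decoder $f'_r$. For $j\le t$ define $b_j$ recursively. If the element $b=\sum_wh_{j,w}$ satisfies $(b_1,\dots,b_{j-1},b)\in g'_j$, let $b_j=b$. Otherwise let $b_j$ be the first element of $F_j$, in a fixed order, that does satisfy this condition; one exists by $(*)$. As $S_1\subseteq\dots\subseteq S_j$, the element $b_j$ depends only on the messages on $S_j$. So we may put $f'_j=b_j$.

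We always have $(b_1,\dots,b_t)\in g'_t$, so (c) follows from $(*)$. For a message drawn from $\kappa(m)$, the set $g'_j=g_j(m_{T_j})$ contains the true value of $(f_1,\dots,f_j)$, since $R_a\subseteq B_a$. Hence no repair takes place, which proves (a). For (b), consider the shares of $f_j$ that lie on $S_r$. If $S_j\subseteq S_r$, their law is determined by $f_j(m_{S_j})$, and hence by $m_{S_r}$. Otherwise they are independent and uniform. The inductive part of the message is drawn independently of the shares and satisfies (b) already. Finally, $g_j$ takes at most $2^{|F_1|\cdots|F_j|}$ values, which gives the computable bound.
\end{proof}

For a payoff function $u$, let $\omega_u(\eps)$ be the largest change in any payoff caused by moving each wire by at most $\eps$. The next theorem concerns \emph{open} games, in that the approximating profile is chosen before the context.

\begin{theorem}\label{thm:acyclic}
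Given a diagram over a $\beta$-acyclic single-source wiring and a rational $\eps>0$, one can compute $N_0$ such that the following holds for all $N\ge N_0$. Every profile $\sigma$ with wires in $[0,1]$ has a counterpart $\sigma'$ with wires in $W_N$ such that, in every context,
\[
\|U(\sigma')-U(\sigma)\|_\infty\le\eps+4\omega_u(\eps)
\qquad\text{and}\qquad
\reg(\sigma')\le\reg(\sigma)+\eps+4\omega_u(\eps).
\]
The same holds with $[0,1]$ and $W_N$ exchanged.
\end{theorem}
\begin{proof}
Divide $[0,1]$ into $\lceil1/\eps\rceil$ intervals of equal length, which will be the cells. Evaluating $u$ at the midpoints of cells changes payoffs by at most $\omega_u(\eps)$ and regrets by at most $2\omega_u(\eps)$, in each of the two games. So it suffices to obtain the error $\eps$ for contexts that depend only on cells.

Starting from $\sigma$, we make the wires of the players $s=n,n-1,\dots,1$ finite in turn. Suppose that this has been done for all players after $s$, and call $r$ a \emph{listener} if she hears a wire of $s$. A listener hears nobody else's wires, and all her outputs are now finite. Her strategy is therefore a Borel map from $[0,1]^{S_r}$ to stochastic matrices of a fixed finite size, with rows indexed by $X_r$. Round it to a Borel map $f_r$ into a finite set $F_r$ of such matrices, moving each row by at most $\delta=\eps/8n$ in total variation. Rounding one player's strategy changes payoffs by at most $4\delta$, also when another player deviates. So it changes the regret by at most $8\delta$.

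Apply Lemma~\ref{lem:encoding} to the wires of $s$. The family consists of the sets $S_r$ of the listeners, with the maps $f_r$, and of all singletons $\{v\}$, with their cell maps. Singletons lie on no $\beta$-cycle, so the lemma applies. Let $s$ follow her old strategy by $\kappa$, let each listener play the matrix given by $f'_r$, and let the decoders of the singletons be the new cell maps. These are onto by (a). Also by (a), the payoffs are unchanged.

We claim that this replacement does not increase the regret, because each deviation in the new game can be copied in the old one.
\begin{itemize}
\item If $s$ deviates to a message $m'$, then by (c) she could have sent an $m$ producing the same matrices and the same cells.
\item If a listener $r$ deviates, then by (a) the cells and the other listeners' matrices are those determined by $m$. The only remaining effect of $\kappa$ is on her own observation $m'_{S_r}$. By (b), she can sample this herself from $m_{S_r}$.
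\item If anybody else deviates, then by (a) the same deviation has the same payoff in the old game.
\end{itemize}

Each player is rounded at most once in the whole process, so the total error is at most $8n\delta=\eps$. No step refers to the context. We end with finite message sets $M_v$ of computably bounded size. Choose $N_0$ so that, for $N\ge N_0$, each cell contains at least that many points of $W_N$. Then each $M_v$ is a cell-preserving retract of $W_N$, and Lemma~\ref{lem:retract} gives $\sigma'$. The last assertion follows from the same lemma, since $W_N$ is a cell-preserving retract of $[0,1]$.
\end{proof}

\section{Cyclic wirings}

Throughout this section we fix a single-source wiring which is not $\beta$-acyclic, and a shortest $\beta$-cycle in it, with wires $v_1,\dots,v_k$ and \emph{listeners} $r_1,\dots,r_k$. Every wire heard by a listener has the same owner, whom we call the \emph{sender}. We put
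\[
\eps_0=\frac1{1000k}.
\]
A profile is \emph{$\eps$-quiet} if its regret is at most $\eps$ and all its payoffs lie in $[-\eps,\eps]$. We will construct talk games whose quiet profiles are governed by the following kind of system.

\begin{definition}[Additive system]
An \emph{additive system} has a finite set of variables, including $\One$ and $\Fail$, and finitely many rules of the forms $A\supseteq B+C$ and $A\supseteq B\cap C$, with $A\ne\One$. Its \emph{solution} is the least family of sets $L_A\subseteq\Npos=\{1,2,\dots\}$ that satisfies the rules and has $1\in L_{\One}$. Here $+$ is elementwise addition.
\end{definition}

\subsection{The game of an additive system}

Wires outside the cycle cannot be switched off by a choice of payoffs, so we first describe what they can look like.

\begin{lemma}\label{lem:shortest}
A wire heard by at least two listeners is heard either by all of them, or by exactly two consecutive ones.
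\end{lemma}
\begin{proof}
Suppose that $w$ is heard by $r_i$ but not by $r_{i+1}$. Let $r_{i+l}$ be the next listener around the cycle who hears it, so that $2\le l\le k-1$. The wires $w,v_{i+1},\dots,v_{i+l}$ and the listeners $r_i,\dots,r_{i+l}$ form a $\beta$-cycle of length $l+1$. By minimality $l=k-1$.
\end{proof}

Call $r_1,r_2,r_3$ the \emph{witnesses} and $r_4,\dots,r_k$ the \emph{links}. Among the wires heard by some listener, call a wire \emph{public} if all listeners hear it, and \emph{private} if it is heard by one witness and no other listener. Group the others into three \emph{ports}: $\px$ contains those heard by exactly $r_1$ and $r_2$, $\py$ those heard by exactly $r_2$ and $r_3$, and $\pz$ all the rest.

By Lemma~\ref{lem:shortest}, apart from the public wires and her own private ones, $r_1$ hears only $\px$ and part of $\pz$, $r_2$ only $\px$ and $\py$, and $r_3$ only $\py$ and part of $\pz$. So each pair of ports has its own witness. The links hear only public wires and parts of $\pz$. On a first reading one may think of the triangle, which has one wire in each port, no other wires and no links.

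Fix an additive system. The \emph{colours} are $1,2,3$. The \emph{facts} are the symbol $\Eq$ and the symbols $A_{cd}$, for a variable $A$ and colours $c,d$. An \emph{assertion} is an expression $F(P,Q)$, where $F$ is a fact and $P,Q$ are distinct ports, and it belongs to the witness for $\{P,Q\}$. Informally, messages are vertices of an edge-coloured graph. A walk is \emph{reduced} if consecutive edges have different colours. The assertion $A_{cd}(P,Q)$ is meant to say that a reduced walk leads from $P$ to $Q$, with length in $L_A$, first colour $c$ and last colour $d$.

A set of assertions is \emph{consistent} if it obeys the following laws, for every ordering $(P,Q,R)$ of the ports and all facts, variables and colours:
\begin{align*}
F(P,Q),\ \Eq(Q,R)&\ \Rightarrow\ F(P,R) \tag{L1}\\
\Eq(P,Q),\ F(Q,R)&\ \Rightarrow\ F(P,R) \tag{L2}\\
B_{cd}(P,Q),\ C_{d'c'}(Q,R)&\ \Rightarrow\ A_{cc'}(P,R) &&\text{if $A\supseteq B+C$ is a rule, $d\ne d'$} \tag{L3}\\
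B_{cd}(P,Q),\ C_{cd}(P,Q),\ \Eq(Q,R)&\ \Rightarrow\ A_{cd}(P,R) &&\text{if $A\supseteq B\cap C$ is a rule} \tag{L4}\\
A_{cd}(P,Q),\ \Eq(P,Q)&\ \Rightarrow\ \text{false} \tag{L5}\\
\Fail_{cd}(P,Q)&\ \Rightarrow\ \text{false} \tag{L6}
\end{align*}

\begin{definition}[Game of a system]\label{def:game}
The talk game $\Gamma$ of the system has one state and trivial finite observations. Players other than the sender and the listeners have one action and payoff $0$. The remaining actions are as follows.
\begin{itemize}
\item The sender chooses a \emph{label} from $e,a_1,a_2,a_3,b_1,b_2,b_3,\bot$.
\item Each link accepts or rejects.
\item Each witness chooses a set of her assertions, and a \emph{bet}. This is a pair $(\ell,\ell')$ of labels, possibly equal, from one of her \emph{betting sets}. The betting set of $r_1$ is $\{e,a_1,a_2,a_3\}$, that of $r_3$ is $\{e,b_1,b_2,b_3\}$, and those of $r_2$ are the three sets $\{a_c,b_c\}$.
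\end{itemize}
Labels impose \emph{duties}. Under $e$, each link must accept and each witness must make both of her $\Eq$ assertions. Under $a_c$, the witness $r_2$ must assert $\One_{cc}(\px,\py)$ and $\One_{cc}(\py,\px)$. There are no other duties.

A listener gets $-1$ if she fails a duty, and $0$ otherwise. In addition, a witness who bets $(\ell,\ell')$ gains $1$ if the label is $\ell$, loses $1$ if it is $\ell'$, and gains $1$ if it is $\bot$. The sender gets $1$ if there is a \emph{violation}, meaning that all links accept and the union of the witnesses' assertions is inconsistent. Otherwise she gets $0$.
\end{definition}

\subsection{Equilibria from groups}

\begin{proposition}\label{prop:complete}
If $L_{\Fail}=\emptyset$, then $\Gamma$ has a $0$-quiet profile. If moreover every $L_A$ is finite, then so does $\Gamma_N$ for some $N$.
\end{proposition}
\begin{proof}
Let $T=\langle t_1,t_2,t_3\mid t_1^2,t_2^2,t_3^2\rangle$. Let $T_A^{cd}$ be the set of reduced words with length in $L_A$ that begin with $t_c$ and end with $t_d$. Choose a homomorphism $\varphi$ from $T$ to a compact metrisable group $K$ which is injective on the union of $\{1\}$ and all the $T_A^{cd}$. As $T$ is virtually free, it is residually finite. So its profinite completion will do, and a finite quotient will do when all $L_A$ are finite. By Lemma~\ref{lem:retract} it is enough to give a $0$-quiet profile with messages in $K$.

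For $g,h\in K$, declare $\Eq(g,h)$ true if $g=h$, and $A_{cd}(g,h)$ true if $g^{-1}h\in\varphi(T_A^{cd})$. These relations are Borel. The true assertions about any three elements of $K$ are consistent. Indeed, (L1) and (L2) are clear; (L3) holds because the two words concatenate without cancellation; (L4) and (L5) follow from injectivity; and (L6) holds because $L_{\Fail}=\emptyset$.

The sender draws a label uniformly from the seven labels other than $\bot$, and independently draws $g$ from Haar measure. Writing $g_c=g\varphi(t_c)$, she sets
\[
(x,y,z)=(g,g,g)\text{ under }e,\qquad (g,g_c,g)\text{ under }a_c,\qquad (g,g_c,g_c)\text{ under }b_c .
\]
She sends $x$ on $v_2$, $y$ on $v_3$, $z$ on the other wires of the cycle, and a constant on all other wires. A link accepts when her two wires of the cycle agree. A witness makes exactly the true assertions about her two wires of the cycle, and places a bet with $\ell=\ell'$.

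Whatever the sender does, if all links accept then the witnesses are describing the same three elements. So a violation is impossible. In the given profile all duties are performed, and $\bot$ does not occur. The labels in a betting set are equally likely, and by invariance of Haar measure they give their witness the same distribution of observations. So every way of betting has expected value $0$. Hence everybody gets $0$, and nobody can get more.
\end{proof}

These equilibria do not rely on incredible threats. After an unexpected message a listener may believe that the label is $\bot$, and she is then indifferent between all her actions.

\subsection{Walks from approximate equilibria}

For the converse, fix a non-empty Borel set $W\subseteq[0,1]$ and an $\eps_0$-quiet profile of $\Gamma[W]$. We write $\Pr$ for the resulting distribution of plays. No player can get more than $2\eps_0$ by deviating, and this has three consequences.

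First, the sender can send any fixed tuple $m$ of messages on her wires. So
\begin{equation}\label{eq:violation}
\text{every tuple of messages leads to a violation with probability at most }2\eps_0 .
\end{equation}

Second, a listener can perform all possible duties, by accepting or by making all her assertions, without changing any bet. As her regret is at most $\eps_0$, she fails a duty with probability at most $\eps_0$. Call $m$ \emph{$\ell$-good} if, on receiving $m$, the listeners perform all the duties of the label $\ell$ with probability at least $0.9$. By Markov's inequality,
\begin{equation}\label{eq:good}
\Pr(m\text{ is not good for the chosen label})\le10k\eps_0 .
\end{equation}

Third, a witness can make all her assertions, and bet $(\ell,\ell')$ on a Borel set $O$ of observations and $(\ell,\ell)$ elsewhere. Hence $\Pr(\bot)\le2\eps_0$, and $|\Pr(O,\ell)-\Pr(O,\ell')|\le2\eps_0$ whenever $\ell,\ell'$ lie in one of her betting sets. This extends to universally measurable $O$. Let $\xi=\xi(m)$ consist of the values of the public wires and of $\px$, and $\eta=\eta(m)$ of the values of the public wires and of $\py$. Now $r_1$ sees $\xi$, while both $r_2$ and $r_3$ see $\eta$. Therefore
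\begin{equation}\label{eq:secrecy}
|\Pr(\xi\in O,a_c)-\Pr(\xi\in O,e)|\le2\eps_0,\qquad
|\Pr(\eta\in O,a_c)-\Pr(\eta\in O,e)|\le4\eps_0 .
\end{equation}
Also, each of $\Pr(a_c)$ and $\Pr(b_c)$ is within $2\eps_0$ of $\Pr(e)$, so $\Pr(e)\ge\frac17-2\eps_0$.

Define a bipartite graph as follows. Its vertices are the values $\xi(m)$, on one side, and $\eta(m)$, on the other, for $e$-good tuples $m$. If $m$ is $a_c$-good and both $\xi(m)$ and $\eta(m)$ are vertices, join them by an edge of colour $c$. The next lemma turns our approximate information into an exact statement. Its proof is a measure-theoretic form of the usual argument that a finite forest has fewer edges than vertices.

\begin{lemma}\label{lem:walks}
This graph has arbitrarily long reduced walks.
\end{lemma}
\begin{proof}
Let $D_0$ be the set of vertices. Let $D_{t+1}$ consist of those vertices in $D_t$ that are joined to $D_t$ by edges of at least two colours. A reduced walk of length $t$ starts at every vertex of $D_t$. So assume for a contradiction that some $D_t$ is empty.

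A vertex $w\in D_j\setminus D_{j+1}$ has edges of at most one colour into $D_j$. Let $\gamma(w)$ be that colour, or $1$ if there are no such edges. Every edge of colour $c$ then has an endpoint with $\gamma=c$, namely one that is removed first. Put $\gamma=0$ on values of $\xi$ and $\eta$ that are not vertices. The sets of good tuples are Borel, so the edge relations and the sets $D_j$ are analytic. Hence $\gamma$ is universally measurable~\cite[21.10]{Kechris}.

If $m$ is $a_c$-good, then $\gamma(\xi)$ or $\gamma(\eta)$ lies in $\{0,c\}$. If $m$ is $e$-good, then neither of them is $0$. Using \eqref{eq:good} and \eqref{eq:secrecy}, we get
\begin{align*}
3\Pr(e)-6\eps_0\le\sum_c\Pr(a_c)
&\le10k\eps_0+18\eps_0+\sum_c\Big(\Pr\big(\gamma(\xi)\in\{0,c\},e\big)+\Pr\big(\gamma(\eta)\in\{0,c\},e\big)\Big)\\
&\le10k\eps_0+18\eps_0+2\big(\Pr(e)+30k\eps_0\big).
\end{align*}
Thus $\frac17\le\Pr(e)+2\eps_0\le(70k+26)\eps_0<0.08$, which is false.
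\end{proof}

\begin{proposition}\label{prop:sound}
Suppose that $\Gamma[W]$ has an $\eps_0$-quiet profile. Then $L_{\Fail}=\emptyset$. If $W$ is finite, then also $L_A\ne\Npos$ for every variable $A$.
\end{proposition}
\begin{proof}
For each vertex $w$ of the graph, choose an $e$-good tuple $m^w$ from which it arises. Consider a reduced walk $w_0,\dots,w_l$ whose edges have colours $c_1,\dots,c_l$. Adjacent vertices have the same public component, so this has one value $p$ along the walk. For a port $P$, let $P_t$ be its value in $m^{w_t}$.

Suppose that the public wires carry $p$, and that the ports $P$ and $Q$ carry $P_t$ and $Q_{t'}$. We say that $F(P,Q)$ holds \emph{weakly} at $(t,t')$ if, for some value of her private wires, its witness then asserts it with probability at least $0.9$. It holds \emph{strongly} if this is so for all values of her private wires. Since $m^{w_t}$ is $e$-good, each $\Eq(P,Q)$ holds weakly at $(t,t)$. For the same reason, on hearing $p$ and $\pz_t$ the links all accept with probability at least $0.9$.

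\emph{The laws propagate.} Take an instance of one of (L1)--(L4), and assign a position on the walk to each port. Suppose that the premises hold weakly at these positions, and that the first two hold strongly in the case of (L4). Let the sender send $p$, the assigned values of the ports, suitable private values for the two witnesses of the premises, and any private value for the third witness. With probability at least $0.6$, all links accept and all premises are asserted. The conclusion belongs to the third witness, who randomises independently of the other listeners. By \eqref{eq:violation}, she omits it with probability at most $2\eps_0/0.6<0.1$. So the conclusion holds strongly.

\emph{Ports are interchangeable.} If $F(P,Q)$ holds weakly at $(t,t')$, then $F(P,R)$ and $F(R,Q)$ hold strongly there, by (L1) and (L2). Alternating these two moves visits all six ordered pairs:
\[
(P,Q)\to(P,R)\to(Q,R)\to(Q,P)\to(R,P)\to(R,Q)\to(P,Q).
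\]
So all six assertions of $F$ hold strongly at $(t,t')$. In this case we just say that $F$ \emph{holds} at $(t,t')$.

\emph{The system is simulated.} We claim that if $t'-t\in L_A$, then $A_{c_{t+1}c_{t'}}$ holds at $(t,t')$. The proof is by induction on a derivation of $t'-t\in L_A$. In the base case $A=\One$ and $t'=t+1$. Put $c=c_{t+1}$. The edge from $w_t$ to $w_{t+1}$ comes from an $a_c$-good tuple. So either $\One_{cc}(\px,\py)$ or $\One_{cc}(\py,\px)$ holds weakly at $(t,t+1)$, according to the side on which $w_t$ lies. For a sum rule, split the walk at the appropriate position $j$ and use (L3), which applies because $c_j\ne c_{j+1}$. For an intersection rule use (L4).

By Lemma~\ref{lem:walks}, the walk can be as long as we like. If $t\in L_{\Fail}$, take $l\ge t$, so that $\Fail_{c_1c_t}$ holds at $(0,t)$. Sending $p,\px_0,\py_t,\pz_0$ then produces a violation of (L6) with probability at least $0.8$, contradicting \eqref{eq:violation}.

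If $W$ is finite, the graph is finite, so a long enough walk has $w_t=w_{t'}$ for some $t<t'$. If $L_A=\Npos$, then $A_{c_{t+1}c_{t'}}$ holds at $(t,t')$. Let the sender send the $e$-good tuple $m^{w_t}=m^{w_{t'}}$. With probability at least $0.8$, all links accept and $r_2$ asserts both $\Eq(\px,\py)$ and $A_{c_{t+1}c_{t'}}(\px,\py)$. This violates (L5), and again contradicts \eqref{eq:violation}.
\end{proof}

\subsection{Failure of limits and of algorithms}

Je\.z and Okhotin~\cite{JO} proved that, for every fixed conjunctive language $L_0\subseteq a^*$, it is co-r.e.-complete to decide whether a given conjunctive grammar over $\{a\}$ generates $L_0$. Such a grammar can be put effectively into binary normal form~\cite{Okhotin}, which also decides whether it generates the empty word. Disregarding that word and naming subexpressions then turns it into an additive system, with $a^t$ read as $t$. We need the cases $L_0=\emptyset$ and $L_0=a^+$: \emph{given an additive system and a variable $A$, each of the properties $L_A\ne\emptyset$ and $L_A\ne\Npos$ is r.e.-complete.}

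\begin{theorem}\label{thm:cyclic}
Fix a single-source wiring whose shortest $\beta$-cycle has length $k$, and let $\eps_0=1/(1000k)$.
\begin{enumerate}
\item There is a talk game $\Gamma$ over it which has a $0$-quiet profile, although $\Gamma[W]$ has no $\eps_0$-quiet profile for any finite $W$.
\item No decidable set of talk games over it contains every $\Gamma$ for which some $\Gamma_N$ has a $0$-quiet profile, and excludes every $\Gamma$ which has no $\eps_0$-quiet profile.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first part, take the rules $A\supseteq\One\cap\One$ and $A\supseteq A+\One$. Then $L_A=\Npos$ and $L_{\Fail}=\emptyset$, so Propositions~\ref{prop:complete} and~\ref{prop:sound} apply.

For the second part, let $I_0,I_1$ be disjoint r.e.\ sets that no decidable set separates. By the result just quoted, we can compute from a number $j$ a system with variables $S$ and $\Fail$ such that
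\[
L_S\ne\Npos\iff j\in I_0,\qquad L_{\Fail}\ne\emptyset\iff j\in I_1 .
\]
It is the union of two systems that share only $\One$. We now add a guard. Introduce a variable $\Act$ with
\[
\Act\supseteq\One\cap\One,\qquad \Act\supseteq(\Act\cap S)+\One,
\]
and replace each original rule $A\supseteq B+C$ by $A\supseteq(B+C)\cap\Act$. Fresh variables name the bracketed expressions. Let $(L'_A)$ be the new solution. By induction on derivations, $L'_A\subseteq L_A\cap L'_{\Act}$ for every original variable $A$.

Suppose that $j\in I_0$, and choose $t\notin L_S$. Then $L'_{\Act}\subseteq\{1,\dots,t\}$, so every set in the new solution is finite. Also $L'_{\Fail}=\emptyset$, since $j\notin I_1$. By Proposition~\ref{prop:complete}, some discretisation of the game of the new system has a $0$-quiet profile.

Suppose that $j\in I_1$, so that $L_S=\Npos$. A derivation of a number uses no larger numbers. Hence, if $L'_{\Act}$ contains $1,\dots,t$, the two solutions agree up to $t$ on the original variables. Then $t\in L'_S$, and so $t+1\in L'_{\Act}$. By induction $L'_{\Act}=\Npos$, and therefore $L'_{\Fail}=L_{\Fail}\ne\emptyset$. By Proposition~\ref{prop:sound}, the game of the new system has no $\eps_0$-quiet profile.

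The game is computable from $j$, so a decidable set as in the statement would separate $I_0$ from $I_1$.
\end{proof}

\section{Limit games}

We can now combine the two halves. Say that a set depending on a talk game is \emph{approximable} if some algorithm, given the game and a rational $\eps>0$, returns a finite set of rational points within Hausdorff distance $\eps$ of it.

\begin{theorem}\label{thm:main}
For a single-source wiring, the following are equivalent.
\begin{enumerate}[(i)]
\item The wiring is $\beta$-acyclic.
\item For every game $\Gamma$ over it, $\cE(\Gamma_N)$ converges to $\cE(\Gamma)$.
\item The set $\cE(\Gamma)$ is approximable for talk games $\Gamma$ over it.
\item The set $\bigcup_N\cE(\Gamma_N)$ is approximable for talk games $\Gamma$ over it.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (i). By Theorem~\ref{thm:acyclic}, the distance between $\cE(\Gamma_N)$ and $\cE(\Gamma)$ is at most $\eps+4\omega_u(\eps)$ for $N\ge N_0$. Since $u$ is uniformly continuous, (ii) follows. For a talk game we have $\omega_u=0$ and
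\[
\cE(\Gamma_{N_0})\subseteq\bigcup_N\cE(\Gamma_N)\subseteq\cE(\Gamma).
\]
The number $N_0$ is computable, and $\cE(\Gamma_{N_0})$ can be approximated by evaluating \eqref{eq:regret} on a fine net of rational profiles. This gives (iii) and (iv).

Assume that (i) fails. The set $\cE(\Gamma[W])$ contains the origin if $\Gamma[W]$ has a $0$-quiet profile, and it lies at distance at least $\eps_0$ from the origin if $\Gamma[W]$ has no $\eps_0$-quiet profile. So the first part of Theorem~\ref{thm:cyclic} refutes (ii). For the first kind of game in its second part, both $\cE(\Gamma)$ and $\bigcup_N\cE(\Gamma_N)$ contain the origin. For the second kind, both lie at distance at least $\eps_0$ from it. Approximating either set to within $\eps_0/3$ would separate the two kinds, so (iii) and (iv) fail.
\end{proof}

The triangle alone limits what an enriched theory can deliver. Let $\mathcal D$ be the decision which chooses one of eight labels and a point of $[0,1]^3$. Let $\mathcal D_N$ be the open game of the same type whose point is restricted to $W_N^3$.

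\begin{corollary}\label{cor:enrich}
There is an open game $\mathcal H$, built from copy maps, three decisions and a finite payoff table, and having the payoff vector as its output, with the following property. On no subcategory of open games containing $\mathcal H$, $\mathcal D$ and all $\mathcal D_N$ can the hom-sets be given topologies such that:
\begin{enumerate}[(a)]
\item $\mathcal D_N$ converges to $\mathcal D$;
\item sequential composition is continuous in each argument separately; and
\item whenever $\mathcal G_N\to\mathcal G$ among games $(1,1)\to(\mathbb U^4,1)$, the expected output of each equilibrium of $\mathcal G$ is a limit of expected outputs of $\eps_N$-equilibria of $\mathcal G_N$, with $\eps_N\to0$.
\end{enumerate}
\end{corollary}
\begin{proof}
Take the game $\Gamma$ of Theorem~\ref{thm:cyclic}(1) over the triangle, and let $\mathcal H$ be everything after the sender. By (a) and (b), $\mathcal H\circ\mathcal D_N$ converges to $\mathcal H\circ\mathcal D$, which has an equilibrium with expected output $0$. A profile of $\mathcal H\circ\mathcal D_N$ restricts to a profile of $\Gamma_N$ with the same payoffs and regret. So none is $\frac1{3000}$-quiet, and (c) fails.
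\end{proof}

One might respond by allowing only finite message sets. Over a cyclic wiring this leaves neither a revelation principle nor a complete calculus.

\begin{corollary}
Fix a single-source wiring that is not $\beta$-acyclic, with $\eps_0$ as above, and consider talk games over it.
\begin{enumerate}
\item There is no computable function $N(\Gamma)$ such that $\Gamma_{N(\Gamma)}$ has an $\eps_0$-quiet profile whenever some $\Gamma_N$ has a $0$-quiet one.
\item No sound, recursively enumerable proof system proves all true statements of the form ``no $\Gamma_N$ has an $\eps_0$-quiet profile''.
\end{enumerate}
\end{corollary}
\begin{proof}
Whether a given $\Gamma_N$ has an $\eps_0$-quiet profile is a first-order sentence about the real field, so it is decidable. Under the first supposition we could test this at $N(\Gamma)$. Under the second, the set of $\Gamma$ for which some $\Gamma_N$ passes the test would be both r.e.\ and co-r.e. By Lemma~\ref{lem:retract}, in either case we obtain a decidable set that contradicts Theorem~\ref{thm:cyclic}(2).
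\end{proof}

\section{Conclusions and future work}

For single-source wirings, one local property decides whether composition commutes with passing from grids to the interval. When it holds, strategies can be discretised independently of the context and with a computable bound. When it fails, the continuous game and the limit of the finite games can differ, and no algorithm approximates either in general. This does not contradict the conjecture of~\cite{CGTC} that the operators on arrows can be enriched. It shows that such an enrichment must give up one of the three properties in Corollary~\ref{cor:enrich}, or else restrict how continuous wires are copied.

We have not classified wirings in which a player hears continuous wires from several sources. Both halves of the proof use the single-source assumption: the first to give each listener a finite-dimensional space of reactions, and the second to make the listeners independent given the sender's messages. We also do not know whether the tower of exponentials produced by Lemma~\ref{lem:encoding} is necessary. Finally, Theorem~\ref{thm:acyclic} concerns approximate Nash equilibria, and it would be useful to have a version for sequential rationality.

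\end{document}
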